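\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Asymptotically Efficient Adaptive Identification under\\
Saturated Output Observation and Minimal Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

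\begin{document}
\maketitle

\begin{abstract}
We study the recursive identification of a stochastic regression system whose output is read through a saturating sensor and whose bounded regressors may be produced by feedback. Zhang and Guo proved that the Cram\'er--Rao bound can be attained in this setting if the noise is Gaussian, the parameter lies in a known compact set, the information matrix concentrates about its mean, and its smallest eigenvalue grows at least like $n^{\delta}$ with $\delta>1/2$. We remove the growth rate altogether. A new two-step algorithm with fixed memory attains the bound as soon as the smallest eigenvalue of the Fisher information tends to infinity, which is necessary even for consistency. It uses no prior parameter set, allows non-Gaussian noise such as logistic or Cauchy noise, and needs a weaker concentration condition, which holds automatically for bounded feedback laws with finite memory. We also obtain a rate of convergence to the bound. Finally, we prove that the algorithm is efficient in distribution whenever any consistent estimator, recursive or not, is. The main tool is a preliminary recursion whose prediction errors are $p$-summable, for a prescribed $p>2$, without any excitation.
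\end{abstract}

\noindent\textbf{Key words.} system identification, saturated observations, recursive estimation, minimal excitation, Cram\'er--Rao bound.

\noindent\textbf{MSC codes.} 93E12, 62F12, 62L12.

\section{Introduction}
\subsection{Background}
A saturating sensor reports its input exactly inside a working range. Outside that range it reports only the side on which the input fell. Censored regression, binary-valued observation and the noisy ReLU unit are all of this form. A basic question is whether a recursive algorithm, which sees each observation once, can extract all the information in such data. The usual test is whether its error covariance approaches the Cram\'er--Rao (C-R) bound.

Most positive answers require persistent excitation (PE). Efficiency under quantized observations was proved for periodic inputs in \cite{WY}, and for i.i.d.\ inputs with adaptive thresholds in \cite{You}. Wang, Zhao and Zhang \cite{WZZ} treat bounded PE inputs. Liu, Ke, Shao and Zhao \cite{LKSZ} recently obtained efficiency for ARX systems over a one-bit channel. They assume quasi-stationary PE signals and design an encoder that has access to the unquantized output. Without PE, strong consistency was established in \cite{ZZG,ZGa} under conditions of the type introduced by Lai and Wei \cite{LW} for least squares.

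The closest work, and the strongest we know of on recursive efficiency without PE, is that of Zhang and Guo \cite{ZG}. Let $\Delta_n$ be the Fisher information of $n$ observations, $J_n$ the sum of the conditional informations, so that $\Delta_n=\E J_n$, and $\mu_n=\lambda_{\min}\{\Delta_n\}$. For bounded regressors, Gaussian noise and a parameter interior to a known compact convex set, they prove two efficiency results. Their estimate is asymptotically normal with covariance $\Delta_n^{-1}$ if
\begin{equation}\label{old1}
\Delta_n^{-1/2}J_n\Delta_n^{-1/2}\xrightarrow{p}I_m,\qquad (\log n)^2=o(\lambda_{\min}\{J_n\})\quad\text{a.s.}
\end{equation}
Its covariance matrix attains the C-R bound if
\begin{equation}\label{old2}
\|J_n-\Delta_n\|_{2r}=O(\sqrt{\mu_n})\ \text{ for all } r\ge1,\qquad n^{\delta}=O(\mu_n)\ \text{ for some }\delta>\tfrac12 .
\end{equation}

These conditions exclude natural closed-loop experiments. A controller that lets its probing signal die out may collect information at rate $\sqrt n$, $\log n$ or less in one direction, and at rate $n$ in another. The growth condition in \eqref{old2} then fails. The concentration condition may fail as well, because it measures the fluctuations in every direction against the weakest one. Offline theory suggests that no growth rate should be needed. In generalized linear models with bounded deterministic regressors, divergence of the information suffices for asymptotic normality of the maximum likelihood estimate \cite{FK}. But that estimate re-evaluates all past data at the current parameter value, whereas a recursion with fixed memory keeps the linearization errors it made earlier. Bounding the sum of these errors by $O(\log n)$ leads to the second condition in \eqref{old1}.

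Our solution builds on several earlier ideas. Correcting a preliminary estimate by a scoring step goes back to Le Cam (see \cite[Section 5.7]{vdV}). Fabian \cite{Fab} used an auxiliary estimate in a recursive scheme, and the two-step architecture for saturated observations is from \cite{ZGa,ZG}. Decreasing weights were used to keep the Lyapunov function of least squares bounded in \cite{Ber,Guo}. Summability of squared leverages appears in \cite{ZZG} (see also \cite[Lemma 5.2]{WZZ}), and potential arguments with matrix powers appear in \cite{CVA}. For linear bandits, He, Zhou and Gu \cite{HZG} bound the number of large errors independently of the horizon, using a growing family of least squares estimates. The first condition in \eqref{old1} is a stability condition of the type used in \cite{LW}. Shen et al.\ \cite{Shen} develop an efficiency theory under a directional version of it, for an offline one-step estimator in linear models, and observe that stabilization at the mean design is needed for that estimator to be efficient.

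\subsection{Contributions}
First, we construct a preliminary estimate $\bar\theta_k$ whose gains are powers of the current leverage. It needs no projection and no bound on the parameter. For a prescribed $p\in(2,4)$, the series $\sum_k|\phi_k^\top(\bar\theta_k-\theta)|^p$ has finite moments of all orders, whatever the bounded regressors are (Theorem \ref{thm:pred}).

Second, a scoring recursion built on $\bar\theta_k$ attains the C-R bound with the growth condition in \eqref{old2} replaced by $\mu_n\to\infty$, and with a weaker concentration condition (Theorems \ref{thm:cov} and \ref{thm:main}). The noise need not be Gaussian or log-concave. For feedback laws with finite memory, $\mu_n\to\infty$ is the only excitation condition, and it is necessary (Corollary \ref{cor}).

Third, we replace the second condition in \eqref{old1} by $\mu_n\to\infty$, and show that the first is then necessary for \emph{any} estimator to be efficient in distribution (Theorem \ref{thm:iff}). In this sense nothing is lost by recursive computation.

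These results concern a new algorithm; we make no claim about the algorithm of \cite{ZG} under the weaker conditions.

Section \ref{sec2} describes the model. Section \ref{sec3} states the algorithm and the theorems, which are proved in Section \ref{sec4}. Section \ref{sec5} contains two examples, and Section \ref{sec6} concludes. Auxiliary results are in the appendix.

\section{Problem Setup}\label{sec2}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|X\|_r=(\E\|X\|^r)^{1/r}$, and $I(\cdot)$ for an indicator. Symmetric matrices carry the positive semidefinite order. A sum $\sum_{k<n}$ starts at $k=0$.

The system is
\begin{equation}\label{sys}
y_{k+1}=\phi_k^\top\theta+v_{k+1},\qquad
s_{k+1}=\begin{cases}L_k,& y_{k+1}<l_k,\\ y_{k+1},& l_k\le y_{k+1}\le u_k,\\ U_k,& y_{k+1}>u_k,\end{cases}\qquad k\ge0 .
\end{equation}
The parameter $\theta\in\R^m$ is unknown and arbitrary. The regressor $\phi_k$, the thresholds and $s_{k+1}$ are observed.

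\begin{assumption}\label{a1}
The regressor and the thresholds at time $k$ are measurable functions, not involving $\theta$, of $(s_1,\dots,s_k,\omega_0,\dots,\omega_k)$. Here $\{\omega_k\}$ is an exogenous process whose law does not depend on $\theta$. There is a constant $M$, not necessarily known, with $\|\phi_k\|\le M$ for all $k$.
\end{assumption}

\begin{assumption}\label{a2}
For all $k$, $L_k\le l_k\le u_k\le U_k$, $L_k<U_k$, $l_k\le M$ and $u_k\ge -M$. The values $l_k=-\infty$ and $u_k=\infty$ are allowed.
\end{assumption}

\begin{assumption}\label{a3}
The $v_k$ are i.i.d.\ and independent of $\{\omega_k\}$, with a known positive density $f$ and distribution function $F$. The functions $\log f$, $\log F$ and $\log(1-F)$ have $K$-Lipschitz derivatives for some constant $K$.
\end{assumption}

Put $\F_k=\sigma\{\omega_0,\dots,\omega_k,v_1,\dots,v_k\}$ and $\E_k=\E[\,\cdot\mid\F_k]$, with $\E_k=\E$ for $k<0$.

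\begin{remark}
Assumption \ref{a3} holds if $f'/f$ is $K_0$-Lipschitz and either $f$ is log-concave or $|f'/f|\le B$. In the first case $\log F$ is concave. Moreover, $F(z)e^{K_0z^2/2}=\int_{-\infty}^0f(z+t)e^{K_0z^2/2}dt$ is log-convex, being an integral of log-convex functions. In the second case $f\le BF$, so $|(\log F)''|\le2B^2$. The same arguments apply to $1-F$. Gaussian, logistic, Student and Cauchy noises are thus covered, and our setting contains that of \cite{ZG}.
\end{remark}

An \emph{estimator} is any sequence $\check\theta_n$ of measurable functions of the data $(s_1,\dots,s_n,\omega_0,\dots,\omega_n)$. Let $\Delta_n$ be the Fisher information of these data at $\theta$.

\begin{definition}
Let $\Delta_n$ be invertible for large $n$. An estimator is \emph{efficient in covariance} at $\theta$ if
\begin{equation}\label{effc}
\Delta_n^{1/2}(\E\check\theta_n-\theta)\to0,\qquad \Delta_n^{1/2}\Cov(\check\theta_n)\Delta_n^{1/2}\to I_m .
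\end{equation}
It is \emph{efficient in distribution} at $\theta$ if, for every $\tau\in\R^m$ and $\theta_{n,\tau}=\theta+\Delta_n^{-1/2}\tau$,
\begin{equation}\label{effd}
\Delta_n^{1/2}(\check\theta_n-\theta_{n,\tau})\xrightarrow{d}N(0,I_m)\quad\text{when the data are generated with parameter }\theta_{n,\tau}.
\end{equation}
\end{definition}

The case $\tau=0$ of \eqref{effd} is the asymptotic normality studied in \cite{ZG}. Requiring it for all $\tau$ is the usual regularity condition, which excludes estimators tailored to one parameter value.

\section{Main results}\label{sec3}
Assumptions \ref{a1}--\ref{a3} are in force from now on.

\subsection{Fisher information}
Almost surely, $\delta_k=I(y_{k+1}<l_k)$ equals $I(s_{k+1}=L_k)$, and $\bar\delta_k=I(y_{k+1}>u_k)$ equals $I(s_{k+1}=U_k)$. If $\phi_k^\top\theta=x$, the conditional density of $s_{k+1}$ is
\[
\pi_k(s;x)=\begin{cases}F(l_k-x),&s=L_k,\\ f(s-x),& l_k<s<u_k,\\ 1-F(u_k-x),&s=U_k.\end{cases}
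\]
The reference measure is Lebesgue measure on $(l_k,u_k)$ plus unit masses at $L_k$ and $U_k$. Here and below, terms belonging to an infinite threshold are omitted. The score $H_k(x)=\partial_x\log\pi_k(s_{k+1};x)$ and the information of one observation are
\begin{align}
H_k(x)&=-\delta_k\frac{f(l_k-x)}{F(l_k-x)}-(1-\delta_k-\bar\delta_k)\frac{f'(s_{k+1}-x)}{f(s_{k+1}-x)}+\bar\delta_k\frac{f(u_k-x)}{1-F(u_k-x)},\\
\cI_k(x)&=\frac{f^2(l_k-x)}{F(l_k-x)}+\int_{l_k}^{u_k}\frac{f'(t-x)^2}{f(t-x)}\,dt+\frac{f^2(u_k-x)}{1-F(u_k-x)} .
\end{align}
Write $t_k=\phi_k^\top\theta$ and $\lambda_k=\cI_k(t_k)$. Let $f_*>0$ be the minimum of $f(z)$ over $|z|\le M+M\|\theta\|+1$. The next lemma extends the Gaussian formula of \cite{ZG}.

\begin{lemma}\label{lem:fisher}
We have $f_*^2\le\lambda_k\le K$. The score $\sum_{k<n}\phi_kH_k(t_k)$ of the data is a martingale, and
\[
\Delta_n=\E J_n,\qquad\text{where}\quad J_n=\sum_{k<n}\lambda_k\phi_k\phi_k^\top .
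\]
\end{lemma}

We shall use the notation
\begin{equation}\label{not}
\mu_n=\lambda_{\min}\{\Delta_n\},\quad A_n=\Delta_n^{-1/2}J_n\Delta_n^{-1/2},\quad R_n=I_m+J_n,\quad \chi_n=\|\Delta_n^{1/2}R_n^{-1}\Delta_n^{1/2}\|,
\end{equation}
where $A_n$ is defined when $\mu_n>0$. By the lemma, $\mu_n$ has the same order as $\lambda_{\min}\{\E\sum_{k<n}\phi_k\phi_k^\top\}$.

\subsection{Adaptive asymptotically efficient algorithm}
Let $c_k$ be the point of $[l_k,u_k]$ nearest to $0$. Then $|c_k|\le M$, and the bit $I(y_{k+1}\le c_k)$ is observed: almost surely it equals $I(s_{k+1}\le c_k,\ s_{k+1}\ne U_k)$.

\begin{algo}\label{alg}
Fix $\gamma\in(0,\frac14)$, deterministic vectors $\bar\theta_0,\hat\theta_0$, and deterministic matrices $\bar P_0,P_0>0$. For $k\ge0$ do the following.

\medskip\noindent\textbf{Step 1.} Put $x_k=\phi_k^\top\bar\theta_k$ and $h_k=\phi_k^\top\bar P_k\phi_k$, and update the preliminary estimate:
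\begin{align}
a_k&=h_k^{2\gamma},\qquad b_k=\frac{h_k^{3\gamma}}{1+|x_k|},\qquad
\bar P_{k+1}=\bar P_k-\frac{b_k\bar P_k\phi_k\phi_k^\top\bar P_k}{1+b_kh_k},\label{s1a}\\
\bar\theta_{k+1}&=\bar\theta_k+a_k\bar P_{k+1}\phi_k\big[F(c_k-x_k)-I(y_{k+1}\le c_k)\big].\label{s1b}
\end{align}

\noindent\textbf{Step 2.} Update the final estimate:
\begin{align}
\beta_k&=\cI_k(x_k),\qquad P_{k+1}=P_k-\frac{\beta_kP_k\phi_k\phi_k^\top P_k}{1+\beta_k\phi_k^\top P_k\phi_k},\label{s2a}\\
\hat\theta_{k+1}&=\hat\theta_k+P_{k+1}\phi_k\big[H_k(x_k)+\beta_k(x_k-\phi_k^\top\hat\theta_k)\big].\label{s2b}
\end{align}
\end{algo}

The algorithm stores two vectors and two matrices. Apart from evaluating scalar functions, it uses $O(m^2)$ operations per observation. Throughout,
\begin{equation}\label{pk}
\tilde\theta_n=\hat\theta_n-\theta,\qquad e_k=t_k-x_k,\qquad p=2+8\gamma,\qquad \kappa=\frac2p-\frac12=\frac{1-4\gamma}{2+8\gamma}.
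\end{equation}
Note that $2<p<4$ and $0<\kappa<1/p$, and that $\kappa\to\frac12$ as $\gamma\to0$.

\begin{remark}
Step 2 is weighted least squares for the working response $x_k+H_k(x_k)/\beta_k$, whose bias is of second order in $e_k$. Step 1 is designed to make these biases square summable. The gain $a_k$ discounts directions that are already well explored, which removes the usual $\log n$ from the Lyapunov function. The extra factor $h_k^\gamma$ in $b_k$ replaces a known lower bound on the slope of $F$, and the factor $1/(1+|x_k|)$ replaces the projection.
\end{remark}

\subsection{Convergence analysis}
The first two theorems need no excitation.

\begin{theorem}\label{thm:pred}
The random variable $\Gamma=1+\sum_{k=0}^\infty|e_k|^p$ satisfies $\E\Gamma^r\le C_r$ for every $r\ge1$. The constant $C_r$ depends only on $r,m,M,f,\theta,\gamma$ and the initial values.
\end{theorem}

\begin{theorem}\label{thm:as}
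Almost surely,
\[
\|\tilde\theta_n\|^2=O\left(\frac{\log\big(2+\lambda_{\max}\{\sum_{k<n}\phi_k\phi_k^\top\}\big)}{1+\lambda_{\min}\{\sum_{k<n}\phi_k\phi_k^\top\}}\right).
\]
\end{theorem}

The almost sure rate of \cite{ZG} is therefore retained. The next theorem determines exactly when efficiency in distribution is possible.

\begin{theorem}\label{thm:iff}
\textup{(i)} If $\mu_n\not\to\infty$, there is a unit vector $z$ such that, for every $a\neq0$, no estimator is consistent in probability at both $\theta$ and $\theta+az$.

\textup{(ii)} If $\mu_n\to\infty$, the following are equivalent:
\begin{itemize}
\item[\textup{(a)}] $A_n\to I_m$ in probability;
\item[\textup{(b)}] the estimate $\hat\theta_n$ of Algorithm \ref{alg} is efficient in distribution at $\theta$;
\item[\textup{(c)}] some estimator is efficient in distribution at $\theta$.
\end{itemize}
When they hold, $\tilde\theta_n^\top P_n^{-1}\tilde\theta_n$ is asymptotically chi-squared with $m$ degrees of freedom.
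\end{theorem}

\subsection{Efficiency analysis}
Convergence of the covariance also requires some control of the rare trajectories on which little information is collected.

\begin{theorem}\label{thm:cov}
Suppose that $\mu_n\to\infty$, that $A_n\to I_m$ in probability, and that $\sup_n\E\chi_n^\rho<\infty$ for some $\rho>1$. Then $\hat\theta_n$ is efficient in covariance, and $\sup_n\E\|\Delta_n^{1/2}\tilde\theta_n\|^{2r}<\infty$ for $1\le r<\rho$.
\end{theorem}

Example \ref{ex2} shows that $\rho=1$ is not enough. The hypotheses can be checked one direction at a time through the following condition.

\begin{assumption}\label{a4}
There is $\alpha\in(0,\frac12]$ such that, for each $r\ge1$ and some constant $K_r$,
\[
\|z^\top(J_n-\Delta_n)z\|_r\le K_r\,(1+z^\top\Delta_nz)^{1-\alpha}\qquad\text{for all $n$ and all unit vectors }z .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{a4} hold and let $\mu_n\to\infty$. Then $\hat\theta_n$ is efficient both in distribution and in covariance. More precisely,
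\begin{equation}\label{rate}
\big\|\Delta_n^{1/2}\Cov(\hat\theta_n)\Delta_n^{1/2}-I_m\big\|+\big\|\Delta_n^{1/2}\E\tilde\theta_n\big\|=O\big(\mu_n^{-\min\{\alpha,\kappa\}}\big),
\end{equation}
and $\E\|\tilde\theta_n\|^{2r}=O(\mu_n^{-r})$ for every $r\ge1$.
\end{theorem}

\begin{remark}
Since $\mu_n\le z^\top\Delta_nz$, the first condition in \eqref{old2} implies Assumption \ref{a4} with $\alpha=\frac12$. So Theorem \ref{thm:main} applies whenever the covariance theorem of \cite{ZG} does. In that case it also improves their moment bound $O(n^{-r\delta}\log^rn)$ to $O(n^{-r\delta})$.
\end{remark}

\begin{proposition}\label{prop}
Assumption \ref{a4} holds with $\alpha=\frac12$ in each of the following cases.
\begin{itemize}
\item[\textup{(i)}] There are constants $\varpi_i$ with $\sum_{i\ge0}\sqrt{\varpi_i}<\infty$ such that, for all $k,i\ge0$,
\[
\big\|\E_{k-i}[\lambda_k\phi_k\phi_k^\top]-\E[\lambda_k\phi_k\phi_k^\top]\big\|\le\varpi_i\quad\text{a.s.}
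\]
\item[\textup{(ii)}] \textup{(Finite-memory feedback.)} The thresholds are deterministic, the $\omega_k$ are independent, and
\[
\phi_k=\Phi_k(s_k,\dots,s_{k-n_0+1},\omega_k,\dots,\omega_{k-n_0+1})
\]
for a fixed $n_0\ge1$ and measurable maps with $\|\Phi_k\|\le M$. The values $s_j$, $j\le0$, and $\omega_j$, $j<0$, are constants.
\end{itemize}
\end{proposition}

Case (ii) includes all bounded deterministic regressors and all bounded independent regressors. It assumes neither stationarity nor continuity of the feedback. Together with Theorems \ref{thm:iff}(i) and \ref{thm:main}, it gives a dichotomy.

\begin{corollary}\label{cor}
Consider a finite-memory feedback law. If $\lambda_{\min}\{\E\sum_{k<n}\phi_k\phi_k^\top\}\to\infty$, however slowly, then $\hat\theta_n$ is efficient in distribution and in covariance, and the left side of \eqref{rate} is $O(\mu_n^{-\kappa})$. Otherwise no estimator is consistent throughout a neighborhood of $\theta$.
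\end{corollary}

\section{Proofs of the main results}\label{sec4}
The letters $C$ and $C_r$ denote deterministic constants that do not depend on $k$ or $n$ and may change from line to line.

We begin with a single observation. Freeze the thresholds, drop the index $k$, and let $\E^x$ denote expectation when $y=x+v$. Define $Q(x,a)=\log\pi(s;x+a)-\log\pi(s;x)-aH(x)$.

\begin{lemma}\label{lem:one}
There is a constant $C$, depending only on $K$, such that for all $x,a\in\R$:
\begin{itemize}
\item[\textup{(i)}] $|H(x+a)-H(x)|\le K|a|$, \ $\E^xH(x)=0$, \ and \ $\E^xe^{aH(x)}\le e^{Ka^2/2}$;
\item[\textup{(ii)}] $f^2(c-x)\le\cI(x)\le K$ \ and \ $|\cI(x+a)-\cI(x)|\le C|a|$;
\item[\textup{(iii)}] $|\E^{x+a}H(x)-a\cI(x)|\le Ca^2$;
\item[\textup{(iv)}] $|Q(x,a)|\le Ka^2/2$ \ and \ $|\E^xQ(x,a)+a^2\cI(x)/2|\le C|a|^3$.
\end{itemize}
\end{lemma}
The proof is in Appendix \ref{app}.

\begin{proof}[\bf Proof of Lemma \ref{lem:fisher}]
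Up to a factor free of $\theta$, the likelihood is $\prod_{k<n}\pi_k(s_{k+1};\phi_k^\top\theta)$. Its score is $\sum_{k<n}\phi_kH_k(t_k)$. We have $\E_kH_k(t_k)=0$ by Lemma \ref{lem:one}(i), and $\E_kH_k^2(t_k)=\lambda_k$. Hence the score has covariance $\E J_n$. The bounds on $\lambda_k$ follow from Lemma \ref{lem:one}(ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:pred}]
By \eqref{s1a}, $\bar P_{k+1}^{-1}=\bar P_k^{-1}+b_k\phi_k\phi_k^\top$. Thus $h_k\le M^2\|\bar P_0\|$ and $1+b_kh_k\le C$. Define
\[
d_k=b_kh_k^{1+\gamma}=\frac{h_k^{1+4\gamma}}{1+|x_k|}.
\]

We first show that $\sum_kd_k$ has a deterministic bound. The map $P\mapsto\tr P^\gamma$ is concave on positive definite matrices, with gradient $\gamma P^{\gamma-1}$. Therefore
\[
\tr\bar P_k^\gamma-\tr\bar P_{k+1}^\gamma\ge\gamma\tr\big[\bar P_k^{\gamma-1}(\bar P_k-\bar P_{k+1})\big]
=\frac{\gamma b_k\,\phi_k^\top\bar P_k^{1+\gamma}\phi_k}{1+b_kh_k}.
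\]
Jensen's inequality in an eigenbasis of $\bar P_k$ gives $h_k^{1+\gamma}\le\|\phi_k\|^{2\gamma}\phi_k^\top\bar P_k^{1+\gamma}\phi_k$. Summing over $k$, we obtain on every trajectory
\begin{equation}\label{pot}
\sum_{k=0}^\infty d_k\le C\tr\bar P_0^\gamma=:D .
\end{equation}

Next consider the Lyapunov function $W_k=1+(\theta-\bar\theta_k)^\top\bar P_k^{-1}(\theta-\bar\theta_k)$. By the Cauchy--Schwarz inequality and $|x_k|\le M\|\theta\|+|e_k|$,
\begin{equation}\label{cs}
e_k^2\le h_kW_k,\qquad 1+|x_k|\le CW_k^{1/2},\qquad a_k^2h_k=h_k^{1+4\gamma}\le Cd_kW_k^{1/2}.
\end{equation}
Let $\xi_{k+1}$ be the bracket in \eqref{s1b}, and put
\[
\psi_k=\E_k\xi_{k+1}=F(c_k-t_k+e_k)-F(c_k-t_k).
\]
Then $|\xi_{k+1}|\le1$ and $|\xi_{k+1}-\psi_k|\le1$. Expanding the square and using $\bar P_{k+1}\le\bar P_k$, we get
\begin{equation}\label{lyap}
\begin{aligned}
W_{k+1}&=W_k+b_ke_k^2-2a_ke_k\xi_{k+1}+a_k^2\,\phi_k^\top\bar P_{k+1}\phi_k\,\xi_{k+1}^2\\
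&\le W_k+(b_ke_k^2-2a_ke_k\psi_k)+a_k^2h_k-2a_ke_k(\xi_{k+1}-\psi_k).
\end{aligned}
\end{equation}
The function $F$ is increasing, and $f\ge f_*$ within distance $1$ of $c_k-t_k$. Also $1+|e_k|\le(1+M\|\theta\|)(1+|x_k|)$. With $g=2f_*/(1+M\|\theta\|)$, it follows that
\[
2e_k\psi_k\ge2f_*\min\{e_k^2,|e_k|\}\ge\frac{2f_*e_k^2}{1+|e_k|}\ge\frac{g\,e_k^2}{1+|x_k|}.
\]
Since $t-g\le t^2/(4g)$ for every real $t$,
\begin{equation}\label{drift}
b_ke_k^2-2a_ke_k\psi_k\le(h_k^\gamma-g)\frac{h_k^{2\gamma}e_k^2}{1+|x_k|}\le\frac{h_k^{4\gamma}e_k^2}{4g(1+|x_k|)}\le\frac{d_kW_k}{4g}.
\end{equation}
Set $\eta_{k+1}=-2a_ke_k(\xi_{k+1}-\psi_k)/W_k$. Then $\E_k\eta_{k+1}=0$, and \eqref{cs} gives $\eta_{k+1}^2\le4a_k^2h_k/W_k\le C'd_k$ for a constant $C'$. From \eqref{cs}--\eqref{drift},
\[
W_{k+1}\le W_k(1+Cd_k+\eta_{k+1})\le W_k\exp(Cd_k+\eta_{k+1}).
\]
Hence $W_*:=\sup_kW_k\le W_0\exp(CD+\eta_*)$, where $\eta_*=\sup_{n\ge0}\sum_{k<n}\eta_{k+1}$.

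By Hoeffding's lemma, $\exp\{\sum_{k<n}(t\eta_{k+1}-t^2C'd_k/2)\}$ is a supermartingale for each $t>0$. The maximal inequality for nonnegative supermartingales and \eqref{pot} give
\[
\PP(\eta_*>z)\le\exp(-tz+t^2C'D/2),\qquad t,z>0.
\]
As $t$ is arbitrary, $W_*$ has finite moments of all orders. Finally, by \eqref{cs} and \eqref{pot},
\[
\sum_k|e_k|^p\le W_*^{1+4\gamma}\sum_kh_k^{1+4\gamma}\le CD\,W_*^{3/2+4\gamma}.
\]
All the constants above have the stated dependence.
\end{proof}

We turn to Step 2. Define
\[
w_{k+1}=H_k(x_k)-\E_kH_k(x_k),\qquad \zeta_{k+1}=w_{k+1}-H_k(t_k),\qquad \nu_k=\E_kH_k(x_k)-\beta_ke_k .
\]
Both $w_{k+1}$ and $\zeta_{k+1}$ are martingale differences. Lemma \ref{lem:one}, applied with $x=x_k$ and $a=e_k$, gives
\begin{equation}\label{small}
|\zeta_{k+1}|\le2K|e_k|,\qquad|\nu_k|\le Ce_k^2,\qquad|\beta_k-\lambda_k|\le C|e_k|.
\end{equation}
By \eqref{s2a}, $P_{k+1}^{-1}=P_k^{-1}+\beta_k\phi_k\phi_k^\top$. So \eqref{s2b} reads $P_{k+1}^{-1}\tilde\theta_{k+1}=P_k^{-1}\tilde\theta_k+\phi_k[H_k(x_k)-\beta_ke_k]$, and we have the exact identity
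\begin{equation}\label{id}
P_n^{-1}\tilde\theta_n=P_0^{-1}\tilde\theta_0+N_n+\sum_{k<n}\phi_k\nu_k,\qquad N_n=\sum_{k<n}\phi_kw_{k+1}.
\end{equation}

\begin{lemma}\label{lem:V}
Let $V_n=\tilde\theta_n^\top R_n\tilde\theta_n$. For each deterministic matrix $B>0$ there is a random variable $Y_B\ge0$ with $\PP(Y_B>z)\le e^{-z/2}$ for $z>0$, such that for all $n$
\begin{equation}\label{VB}
V_n\le C\,\Gamma^4\big[1+Y_B+\log\big(1+\tr(B^{-1}J_n)\big)\big]\quad\text{on the event }\{B\le R_n\}.
\end{equation}
The constant $C$ does not depend on $B$. Moreover, if $\mu_n>0$, then $\|V_n\|_r\le C_r(1+\E\chi_n)$ for every $r\ge1$.
\end{lemma}
The proof is in Appendix \ref{app}.

\begin{proof}[\bf Proof of Theorem \ref{thm:as}]
Take $B=I_m$ in \eqref{VB}. Then use $\|\tilde\theta_n\|^2\le V_n/\lambda_{\min}\{R_n\}$, the bounds $f_*^2\le\lambda_k\le K$, and the almost sure finiteness of $\Gamma$ and $Y_B$.
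\end{proof}

For the remaining theorems we compare the normalized error with the normalized score. When $\mu_n>0$, put
\[
Z_n=\Delta_n^{1/2}\tilde\theta_n,\qquad X_n=\Delta_n^{-1/2}\sum_{k<n}\phi_kH_k(t_k),\qquad \hat A_n=\Delta_n^{-1/2}P_n^{-1}\Delta_n^{-1/2}.
\]
Put also $T_n=\tr A_n$ and $q_k=\phi_k^\top\Delta_n^{-1}\phi_k$, suppressing the dependence of $q_k$ on $n$. By Lemma \ref{lem:fisher},
\begin{equation}\label{basic}
\E X_n=0,\qquad \E X_nX_n^\top=\E A_n=I_m,\qquad q_k\le M^2/\mu_n,\qquad\sum_{k<n}q_k\le CT_n .
\end{equation}
In particular $\E T_n=m$.

\begin{lemma}\label{lem:lin}
If $\mu_n\ge1$, then $\hat A_nZ_n=X_n+D_n+D_n'$, where
\[
\|\hat A_n-A_n\|+\|D_n\|\le C\,\Gamma(1+T_n)\mu_n^{-\kappa},\qquad\|D_n'\|_2\le C\mu_n^{-\kappa}.
\]
\end{lemma}
\begin{proof}
By \eqref{id}, the identity holds with
\[
D_n=\Delta_n^{-1/2}\Big(P_0^{-1}\tilde\theta_0+\sum_{k<n}\phi_k\nu_k\Big),\qquad D_n'=\Delta_n^{-1/2}\sum_{k<n}\phi_k\zeta_{k+1}.
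\]
For $j\in\{1,2\}$ and $a\ge1-j/p$, H\"older's inequality and \eqref{basic} give
\begin{equation}\label{hold}
\sum_{k<n}|e_k|^jq_k^a\le\Gamma^{j/p}\Big(\sum_{k<n}q_k^{ap/(p-j)}\Big)^{1-j/p}\le C\,\Gamma^{j/p}\,T_n^{1-j/p}\,\mu_n^{-(a-1+j/p)}.
\end{equation}
From \eqref{small} and the orthogonality of martingale differences,
\begin{gather*}
\|\hat A_n-A_n\|\le C\mu_n^{-1}+C\sum_{k<n}|e_k|q_k,\qquad
\|D_n\|\le C\mu_n^{-1/2}+C\sum_{k<n}e_k^2q_k^{1/2},\\
\E\|D_n'\|^2\le C\,\E\sum_{k<n}e_k^2q_k .
\end{gather*}
Apply \eqref{hold} with $(j,a)=(1,1)$, $(2,\frac12)$ and $(2,1)$. The second choice is allowed because $p<4$. The resulting powers of $\mu_n^{-1}$ are $1/p$, $\kappa$ and $2/p$. The lemma follows, since $\kappa<1/p$ and $\E[\Gamma^{2/p}T_n^{1-2/p}]\le\E\Gamma+m$.
\end{proof}

\begin{lemma}\label{lem:lan}
Let $\mu_n\to\infty$ and $\tau\in\R^m$. Let $\ell_n(\tau)$ be the log-likelihood ratio of $\theta_{n,\tau}$ against $\theta$ for the data at time $n$. Then, under $\theta$,
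\[
\ell_n(\tau)=\tau^\top X_n-\tfrac12\tau^\top A_n\tau+o_p(1).
\]
\end{lemma}
\begin{proof}
Put $z_k=\phi_k^\top\Delta_n^{-1/2}\tau$, so that $z_k^2\le\|\tau\|^2q_k$. Then $\ell_n(\tau)=\tau^\top X_n+\sum_{k<n}Q_k$, where $Q_k$ is the remainder $Q(t_k,z_k)$ for the observation $s_{k+1}$. By Lemma \ref{lem:one}(iv) and \eqref{basic},
\begin{align*}
\E\Big|\sum_{k<n}\E_kQ_k+\tfrac12\tau^\top A_n\tau\Big|&\le C\,\E\sum_{k<n}|z_k|^3=O(\mu_n^{-1/2}),\\
\E\Big|\sum_{k<n}(Q_k-\E_kQ_k)\Big|^2&\le C\,\E\sum_{k<n}z_k^4=O(\mu_n^{-1}).\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:iff}]
(i) The matrices $\Delta_n$ are nondecreasing, so $b=\sup_n\mu_n$ is finite. The sets $\{z:\|z\|=1,\ z^\top\Delta_nz\le b\}$ are nonempty, compact and decreasing. Choose $z$ in their intersection. By Lemma \ref{lem:one}(i) and (iv), the Kullback--Leibler divergence of the law of the data under $\theta$ from their law under $\theta+az$ is at most
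\[
\frac{Ka^2}2\,\E\sum_{k<n}(\phi_k^\top z)^2\le\frac{Ka^2b}{2f_*^2}.
\]
An estimator consistent at both points would give events whose probabilities tend to $1$ under $\theta$ and to $0$ under $\theta+az$. By the data processing inequality the divergence would then tend to infinity, a contradiction.

(ii) \emph{(a) implies (b).} The martingale sum $X_n$ has conditional covariance $A_n\xrightarrow{p}I_m$. The conditional fourth moments of its terms add up to at most $C\sum_{k<n}q_k^2\le CT_n/\mu_n$, which tends to $0$ in probability. So $X_n\xrightarrow{d}N(0,I_m)$ by Lemma \ref{lem:clt}(i). Lemma \ref{lem:lin} gives $\hat A_n\xrightarrow{p}I_m$ and then $Z_n-X_n\xrightarrow{p}0$. This proves the chi-squared limit of $Z_n^\top\hat A_nZ_n=\tilde\theta_n^\top P_n^{-1}\tilde\theta_n$.

By Lemma \ref{lem:lan}, $(Z_n,\ell_n(\tau))$ converges in law to $(X,\tau^\top X-\|\tau\|^2/2)$ with $X\sim N(0,I_m)$. Lemma \ref{lem:clt}(ii) shows that $Z_n\xrightarrow{d}N(\tau,I_m)$ under $\theta_{n,\tau}$, which is \eqref{effd}.

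\emph{(b) implies (c)} trivially.

\emph{(c) implies (a).} Let $\check\theta_n$ satisfy \eqref{effd}, and put $\check Z_n=\Delta_n^{1/2}(\check\theta_n-\theta)$. By \eqref{basic}, the triple $(\check Z_n,X_n,A_n)$ is tight under $\theta$. Let $(Z,X,A)$ be its limit in law along a subsequence. It suffices to show that $A=I_m$ a.s.

We have $Z\sim N(0,I_m)$. Since $X_n$ is bounded in $L_2$, $\E X=0$. By Fatou's lemma, $\E A\le I_m$. Fix $\tau$, and let $g\ge0$ be bounded and continuous. Lemma \ref{lem:lan}, Fatou's lemma and \eqref{effd} give, along the subsequence,
\[
\E\big[g(Z)e^{\tau^\top X-\tau^\top A\tau/2}\big]\le\lim_n\E\big[g(\check Z_n)e^{\ell_n(\tau)}\big]=\E g(Z+\tau).
\]
Let $g$ increase to the function $z\mapsto\exp(\|\tau\|^2/2-\tau^\top z)$. The right side tends to $1$. Hence
\[
\E e^{Y(\tau)}\le1,\qquad\text{where}\quad Y(\tau)=\tau^\top(X-Z)-\tfrac12\tau^\top(A-I_m)\tau .
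\]
But $\E Y(\tau)\ge0$, so $\E[e^{Y(\tau)}-1-Y(\tau)]\le0$. This forces $Y(\tau)=0$ a.s. Adding $Y(\tau)$ and $Y(-\tau)$ gives $\tau^\top(A-I_m)\tau=0$ a.s. Letting $\tau$ run over a countable dense set yields $A=I_m$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cov}]
Since $\Delta_n\le\chi_nR_n$, we have $\|Z_n\|^2\le\chi_nV_n$. By Lemma \ref{lem:V}, $V_n$ is bounded in every $L_r$; for the finitely many $n$ with $\mu_n=0$, use \eqref{VB} with $B=I_m$. H\"older's inequality gives $\sup_n\E\|Z_n\|^{2r}<\infty$ for $r<\rho$. As $\rho>1$, the sequence $\|Z_n\|^2$ is uniformly integrable. Theorem \ref{thm:iff} gives $Z_n\xrightarrow{d}N(0,I_m)$. Therefore $\E Z_n\to0$ and $\E Z_nZ_n^\top\to I_m$, which proves \eqref{effc}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Take $n$ so large that $\mu_n\ge1$. If $z^\top\Delta_nz=1$, then $\|z\|^2\le1/\mu_n\le1$. Assumption \ref{a4}, applied to $z/\|z\|$, gives
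\begin{equation}\label{dir}
\|z^\top J_nz-1\|_r\le K_r\|z\|^2(1+\|z\|^{-2})^{1-\alpha}\le2K_r\|z\|^{2\alpha}.
\end{equation}
Thus $\|y^\top(A_n-I_m)y\|_r\le2K_r\mu_n^{-\alpha}$ for every unit vector $y$. By polarization,
\begin{equation}\label{An}
\|A_n-I_m\|_r\le C_r\mu_n^{-\alpha},\qquad\|T_n\|_r\le C_r .
\end{equation}

We next bound the moments of $\chi_n$. Fix $\rho>1$ and $0<\varepsilon\le\frac1{16}$. Consider the deterministic set
\[
\mathcal Z=\{z:\ z^\top\Delta_nz=1,\ \|z\|^2\le\varepsilon\}.
\]
It lies in the unit sphere of the norm $\|\Delta_n^{1/2}\cdot\|$. By the volume bound it has, in this norm, an $\varepsilon^\rho$-net $\mathcal N\subset\mathcal Z$ with at most $(3\varepsilon^{-\rho})^m$ points.

Suppose that $\chi_n>1/\varepsilon$ and $\varepsilon^{2\rho}T_n\le\frac1{16}$. Since $\chi_n=\max_{z\ne0}z^\top\Delta_nz/z^\top R_nz$, some $z\in\mathcal Z$ has $z^\top J_nz\le\varepsilon$. A nearest point $z'\in\mathcal N$ satisfies
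\[
\|J_n^{1/2}z'\|\le\sqrt\varepsilon+\varepsilon^\rho\sqrt{T_n}\le\tfrac12,
\]
so $|z'^\top J_nz'-1|\ge\frac34$. Markov's inequality, \eqref{dir} and a union bound now give
\[
\PP(\chi_n>1/\varepsilon)\le16m\,\varepsilon^{2\rho}+(3\varepsilon^{-\rho})^m\big(\tfrac83K_r\varepsilon^\alpha\big)^r .
\]
With $r=(m+2)\rho/\alpha$, the right side is at most $C\varepsilon^{2\rho}$, where $C$ depends on neither $n$ nor $\varepsilon$. For the finitely many remaining $n$ we have $\chi_n\le\|\Delta_n\|$. Hence $\sup_n\E\chi_n^\rho<\infty$ for every $\rho>1$.

Theorems \ref{thm:iff} and \ref{thm:cov} now give both kinds of efficiency, and show that $Z_n$ is bounded in every $L_r$. In particular, $\E\|\tilde\theta_n\|^{2r}\le\mu_n^{-r}\E\|Z_n\|^{2r}=O(\mu_n^{-r})$. Finally, by Lemma \ref{lem:lin}, Theorem \ref{thm:pred} and \eqref{An},
\[
\|Z_n-X_n\|_2\le\|\hat A_n-I_m\|_4\|Z_n\|_4+\|D_n\|_2+\|D_n'\|_2=O\big(\mu_n^{-\min\{\alpha,\kappa\}}\big).
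\]
Since $X_n$ has mean $0$ and covariance exactly $I_m$, \eqref{rate} follows.
\end{proof}

\section{Examples}\label{sec5}
We illustrate the results by two examples that can be worked out exactly.

\begin{example}[A closed loop with vanishing dither]
Take the binary sensor $l_k=u_k=0$, $L_k=-1$, $U_k=1$, and the system
\[
y_{k+1}=\theta_1s_k+\theta_2(-s_k+\varepsilon_k\omega_k)+v_{k+1},\qquad s_0=1 .
\]
The control $-s_k+\varepsilon_k\omega_k$ is output feedback plus a dither. The $\omega_k$ are independent symmetric signs, and the $\varepsilon_k\in[0,1]$ are deterministic. Let $\mathcal E_n=\sum_{k<n}\varepsilon_k^2$ be the dither energy. Then
\[
\E\sum_{k<n}\phi_k\phi_k^\top=\begin{pmatrix}n&-n\\-n&n+\mathcal E_n\end{pmatrix}.
\]
This matrix has determinant $n\mathcal E_n$ and largest eigenvalue in $[n,3n]$, so $\mu_n$ has the order of $\mathcal E_n$. By Corollary \ref{cor}, Algorithm \ref{alg} attains the C-R bound at every $\theta\in\R^2$ if the total dither energy is infinite. If it is finite, no estimator is consistent on $\R^2$.

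For $\varepsilon_k^2=(k+1)^{-1/2}$, $\mu_n$ has order $\sqrt n$, and \eqref{old2} already fails. For $\varepsilon_k^2=1/((k+2)\log(k+2))$, $\mu_n$ has order $\log\log n$. Then \eqref{old1} fails too, and so does the condition $\log n=o(\lambda_{\min}\{J_n\})$ under which \cite{ZG} proves consistency.
\end{example}

\begin{example}[The exponent in Theorem \ref{thm:cov} is sharp]\label{ex2}
Let $m=1$, fix the thresholds, and put $\phi_k=I(k\ge\omega_0)$. Here $\omega_0$ is a positive integer with $\PP(\omega_0\ge n)=1/n$. Then $J_n=\cI(\theta)(n-\omega_0)^+$, so $\Delta_n/n\to\cI(\theta)$ and $A_n\to1$ a.s. Moreover,
\[
\E\chi_n\le n\cI(\theta)\Big[\PP(\omega_0>n/2)+\frac1{1+n\cI(\theta)/2}\Big]=O(1).
\]
So at every $\theta$ the hypotheses of Theorem \ref{thm:cov} hold with $\rho=1$.

Suppose that an estimator $\check\theta_n$ were efficient in both senses at two points $\theta\ne\theta'$. Convergence in law together with convergence of second moments makes $n(\check\theta_n-\theta)^2$ uniformly integrable under $\theta$. Hence $n\E_\theta[(\check\theta_n-\theta)^2I(\omega_0\ge n)]\to0$, and likewise at $\theta'$. On $\{\omega_0\ge n\}$ the data have the same law under both parameters. The two quantities therefore add up to at least $(\theta-\theta')^2/2$, a contradiction. Thus for $\rho=1$ no estimator has both properties at more than one point. In particular, by Theorem \ref{thm:iff}, the conclusion of Theorem \ref{thm:cov} fails.
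\end{example}

\section{Concluding remarks}\label{sec6}
For bounded regressors, recursive identification from saturated observations can attain the C-R bound without any growth rate for the information and without prior knowledge of the parameter. Our conditions are necessary and sufficient for efficiency in distribution. For finite-memory feedback they also settle efficiency in covariance. We still assume that the regressors are bounded and that the noise density is known, and the constants in \eqref{rate} can be large when $f_*$ is small. Unbounded regressors, an unknown noise law, and the finite-sample choice of $\gamma$ are not treated here.

\appendix
\section{Lemmas and proofs}\label{app}
We first state the published results that we use.

\begin{lemma}[{\cite[Theorem 1]{APS}}]\label{lem:sn}
Let $g_k\in\R^m$ be $\F_k$-measurable. Let $\eta_{k+1}$ be $\F_{k+1}$-measurable with $\E_ke^{a\eta_{k+1}}\le e^{a^2/2}$ for all real $a$. Put $N_n=\sum_{k<n}g_k\eta_{k+1}$ and $G_n=\sum_{k<n}g_kg_k^\top$. For deterministic $B>0$ and $z>0$, with probability at least $1-e^{-z/2}$,
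\[
N_n^\top(B+G_n)^{-1}N_n\le\log\det(I_m+B^{-1}G_n)+z\qquad\text{for all }n .
\]
\end{lemma}

\begin{lemma}[\cite{Bur}]\label{lem:bur}
\textup{(i)} For martingale differences $D_k$ and $r\ge2$, $\|\sum_kD_k\|_r\le C_r\|\sum_kD_k^2\|_{r/2}^{1/2}$.

\textup{(ii)} For nonnegative random variables $Y_k$, a filtration $\{\mathcal G_k\}$ and $r\ge1$, $\|\sum_k\E[Y_k\mid\mathcal G_k]\|_r\le C_r\|\sum_kY_k\|_r$.
\end{lemma}

\begin{lemma}\label{lem:clt}
\textup{(i) (\cite[Corollary 3.1]{HH} and the Cram\'er--Wold device.)} For each $n$, let $\xi_{n,k+1}$, $k<n$, be square integrable martingale differences in $\R^m$. If $\sum_k\E_k\xi_{n,k+1}\xi_{n,k+1}^\top\xrightarrow{p}I_m$ and $\sum_k\E_k\|\xi_{n,k+1}\|^4\xrightarrow{p}0$, then $\sum_k\xi_{n,k+1}\xrightarrow{d}N(0,I_m)$.

\textup{(ii) (Le Cam's third lemma, \cite[Example 6.7]{vdV}.)} Suppose that under $\PP_n$ the pair $(Z_n,\log(d\PP_n'/d\PP_n))$ converges in law to $(X,\tau^\top X-\|\tau\|^2/2)$, where $X\sim N(0,I_m)$. Then $Z_n\xrightarrow{d}N(\tau,I_m)$ under $\PP_n'$.
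\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:one}]
By Assumption \ref{a3}, $H(\cdot)$ is $K$-Lipschitz for each value of $s$. Hence $|Q(x,a)|\le Ka^2/2$. Write $H=H(x)$, $Q=Q(x,a)$ and
\[
\Lambda=\pi(s;x+a)/\pi(s;x)=e^{aH+Q}.
\]
From $\E^x\Lambda=1$ we get $\E^xe^{aH}\le e^{Ka^2/2}$. Expanding at $a=0$ gives $\E^xH=0$ and $\cI(x)=\E^xH^2\le K$. This proves (i). It also gives $\E^xe^{b|H|}\le2e^{Kb^2/2}$ for $b>0$, which bounds all the expectations below.

Let $|a|\le1$. Since $|aH+Q|\le|a|(|H|+K)$, Taylor's formula gives
\begin{equation}\label{tay}
|\Lambda-1-aH|\le Ca^2e^{2|H|},\qquad|\Lambda-1-aH-Q-a^2H^2/2|\le C|a|^3e^{2|H|}.
\end{equation}
As $\E^{x+a}H=\E^x[H\Lambda]$, the first bound gives (iii). Taking $\E^x$ in the second gives (iv). Furthermore,
\[
\cI(x+a)-\cI(x)=\E^x\big[(H^2(x+a)-H^2)\Lambda\big]+\E^x\big[H^2(\Lambda-1)\big],
\]
and both terms are at most $C|a|$ in absolute value, by (i) and \eqref{tay}.

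For $|a|>1$, the same three estimates follow from $0\le\cI\le K$, from $|Q|\le Ka^2/2$, and from
$|\E^{x+a}H(x)|=|\E^{x+a}[H(x)-H(x+a)]|\le K|a|$.

It remains to bound $\cI$ from below. The bit $\iota=I(y\le c)$ is almost surely a function of $s$. So \eqref{tay} gives
\[
F(c-x-a)-F(c-x)=\E^x[\iota(\Lambda-1)]=a\,\E^x[\iota H]+O(a^2).
\]
Thus $\E^x[\iota H]=-f(c-x)$, and the Cauchy--Schwarz inequality gives $f^2(c-x)\le\cI(x)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:V}]
If $|e_k|\le1$, then Lemma \ref{lem:one}(ii) gives $\beta_k\ge f_*^2\ge f_*^2\lambda_k/K$. At most $\Gamma$ indices have $|e_k|>1$, and each contributes at most $KM^2I_m$ to $J_n$. Since $I_m\le\|P_0\|P_n^{-1}$, it follows that
\[
R_n\le C\Gamma P_n^{-1},\qquad\text{and hence}\qquad P_n\le C\Gamma R_n^{-1}.
\]
Using these two inequalities in turn,
\[
V_n\le C\Gamma\,\tilde\theta_n^\top P_n^{-1}\tilde\theta_n\le C\Gamma^2\|R_n^{-1/2}P_n^{-1}\tilde\theta_n\|^2 .
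\]
As $2<p<4$, we have $\sup_ke_k^2\le\Gamma$ and $\sum_ke_k^4\le\Gamma^2$. So for every vector $z$, by \eqref{small},
\[
\Big(z^\top\sum_{k<n}\phi_k\nu_k\Big)^2\le\sum_{k<n}(z^\top\phi_k)^2\sum_{k<n}\nu_k^2\le C\Gamma^2z^\top R_nz .
\]
Equivalently, $\|R_n^{-1/2}\sum_{k<n}\phi_k\nu_k\|^2\le C\Gamma^2$. By \eqref{id},
\begin{equation}\label{VN}
V_n\le C\Gamma^2\big(\Gamma^2+N_n^\top R_n^{-1}N_n\big).
\end{equation}

Put $\sigma_k^2=2K+8K^2e_k^2$. The Cauchy--Schwarz inequality, Lemma \ref{lem:one}(i) and Hoeffding's lemma give
\[
\E_ke^{aw_{k+1}}\le\big(\E_ke^{2aH_k(t_k)}\big)^{1/2}\big(\E_ke^{2a\zeta_{k+1}}\big)^{1/2}\le e^{a^2\sigma_k^2/2}.
\]
So Lemma \ref{lem:sn} applies with $g_k=\sigma_k\phi_k$ and $\eta_{k+1}=w_{k+1}/\sigma_k$. It shows that
\[
Y_B=\sup_n\big[N_n^\top(B+G_n)^{-1}N_n-\log\det(I_m+B^{-1}G_n)\big]^+
\]
has the required tail. Here $G_n\le C\Gamma J_n$. On $\{B\le R_n\}$ we therefore have $B+G_n\le C\Gamma R_n$, and
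\[
N_n^\top R_n^{-1}N_n\le C\Gamma\big[Y_B+m\log\big(1+C\Gamma\tr(B^{-1}J_n)\big)\big].
\]
Together with \eqref{VN} and $\log(1+C\Gamma t)\le C\Gamma+\log(1+t)$ for $t\ge0$, this proves \eqref{VB}.

Now fix $n$ with $\mu_n>0$. Put $B_j=2^{-j}\Delta_n$ for integers $j\ge0$, and $Y=\sup_j(Y_{B_j}-j)^+$. A union bound gives $\PP(Y>z)\le3e^{-z/2}$. For the random index $j=\lceil\log_2(1+\chi_n)\rceil$ we have $B_j\le R_n$ and $\tr(B_j^{-1}J_n)=2^j\tr A_n$. Since \eqref{VB} holds for all $j$ simultaneously,
\[
V_n\le C\Gamma^4\big[1+Y+\log(1+\chi_n)+\log(1+\tr A_n)\big].
\]
The moment bound follows from the Cauchy--Schwarz inequality, Theorem \ref{thm:pred}, $\E\tr A_n=m$, and $\log^{2r}(1+t)\le C_r(1+t)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
Fix a unit vector $z$. Put $Y_k=\lambda_k(z^\top\phi_k)^2\in[0,KM^2]$ and $S=\sum_{k<n}Y_k=z^\top J_nz$.

(i) It suffices to treat $r\ge2$. Let $D_{k,i}=\E_{k-i}Y_k-\E_{k-i-1}Y_k$, so that $Y_k-\E Y_k=\sum_{i\ge0}D_{k,i}$. For fixed $i$, the $D_{k,i}$ are martingale differences in $k$, and
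\[
D_{k,i}^2\le(\varpi_i+\varpi_{i+1})(\E_{k-i}Y_k+\E_{k-i-1}Y_k).
\]
The two parts of Lemma \ref{lem:bur} give
\[
\Big\|\sum_{k<n}D_{k,i}\Big\|_r\le C_r(\varpi_i+\varpi_{i+1})^{1/2}\|S\|_{r/2}^{1/2}.
\]
Summing over $i$ shows that $x=\|S-\E S\|_r$ satisfies $x\le C_r(\E S+x)^{1/2}$. Hence $x\le C_r(1+\E S)^{1/2}$, as required.

(ii) The process $\Xi_k=(y_j,\omega_j)_{k-n_0<j\le k}$, with $y_j=0$ for $j\le0$, is a time-inhomogeneous Markov chain with respect to $\{\F_k\}$, and $Y_k$ is a function of $\Xi_k$. Put
\[
f_0(y)=\min_{|t|\le M\|\theta\|}f(y-t)>0,\qquad\varepsilon=\int f_0(y)\,dy\in(0,1].
\]
Given $\F_k$, the law of $(y_{k+1},\omega_{k+1})$ dominates the product of $f_0(y)\,dy$ and the law of $\omega_{k+1}$. So every $n_0$-step transition kernel of the chain dominates a measure of mass $\varepsilon^{n_0}$ that does not depend on the starting state. Such a kernel contracts the oscillation of a bounded function by the factor $1-\varepsilon^{n_0}$. Consequently,
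\[
|\E_{k-i}Y_k-\E Y_k|\le KM^2(1-\varepsilon^{n_0})^{\lfloor i/n_0\rfloor}\quad\text{a.s.}
\]
for $i\le k$, and the left side vanishes for $i>k$. Taking the supremum over a countable dense set of unit vectors $z$ verifies the hypothesis of (i).
\end{proof}

\end{document}
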